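# Learning while Experimenting with Many States and Overlapping Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not discount faces an exponential bandit arm that is either good or has one of finitely many flaws. He can pay for conclusive good news, and for tests that deliver conclusive bad news at arbitrary flaw-specific rates. Along every optimal plan the unit cost of testing is nondecreasing. It lies between the cost of the best test at the prior and the cost of covering all flaws. Comparing the first bound with an explicit threshold decides whether tests are ever useful. We then derive the optimal timing of tests, given their cost schedule, in two settings: tests can be run with the arm suspended, or they must accompany the arm and good news cannot be bought. In both, apart from a knife-edge case, the second bound decides whether an optimistic agent keeps testing until news arrives. In the first, some optimal plan has a single-peaked belief. The cost schedule is explicit for nested tests and otherwise comes from a two-parameter family of concave programs. These results extend the two-state characterization of Damiano, Li and Suen.

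*JEL classification.* C61, D83

*Keywords.* Exponential bandits, overlapping tests, search and stop, narrow and broad search.

## 1. Introduction

An agent facing the exponential bandit of Keller, Rady and Cripps (2005) can find out about a project only by working on it. Damiano, Li and Suen (2017, 2020), henceforth DLS, let him also pay for conclusive news. They find that a search for good news is a last resort before quitting, and that a search for bad news insures an optimistic agent against wasted effort. When the latter search is fast and cheap, it holds his belief constant until news arrives. Their model has two states, and they leave open how narrow and broad searches trade off when there are more.[1]

In this paper we take up that question. We keep one good state, conclusive news and no discounting, but allow any finite number of bad states and tests. A drug candidate may be toxic, may not be absorbed, or may miss its target, and one assay may be sensitive to several of these problems to different degrees. The belief is then multidimensional. Running one test can make another more attractive, and always running the currently best test need not be optimal.

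The analysis rests on one observation: however the tests overlap, an optimal plan uses them so that a unit of bad-news hazard never becomes cheaper. This cost is at least $\underline\theta$, the cost of the best test at the prior. It is at most $\overline\theta$, the cost of the cheapest bundle of tests that covers every flaw.

Both numbers are compared with a threshold $\theta^*$ that does not depend on the tests (Proposition 1). Tests are useful at some prior probability of the good state if and only if $\underline\theta<\theta^*$. If the arm can be suspended during testing, an optimistic agent tests until news arrives when $\overline\theta<\theta^*$. When $\underline\theta<\theta^*<\overline\theta$, he tests for a while and then stops. This last regime cannot arise with two states and a suspendable arm.

We then derive the timing of tests from their cost schedule. If the arm can be suspended, some optimal plan first screens the project, after which the belief never rises (Proposition 2). Each later test is run at a belief determined by its cost, and positive information, once started, is never dropped. If tests must accompany the arm and positive information is unavailable, their timing solves a family of one-variable problems (Proposition 3).

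The closest work besides DLS has one source of news per state or component. Ross (1969) studies search and stop with one search per box. Che and Mierendorff (2019) and Nikandrova and Pancs (2018) allocate attention between two Poisson sources, and Mayskaya (2019) does so for a state with two correlated binary components. Lizzeri, Shmaya and Yariv (2024) separate exploration from exploitation across two projects. Wu (2026) studies breadth and depth in the choice of approaches to a problem. We know of no earlier solution of the DLS problem with overlapping tests.[2]

Section 4 turns to the choice among tests. It gives a forward-looking rule for the general case and an explicit solution for nested tests.

[1] Numbered results of DLS refer to the 2017 version. In the published version the agent suspends the arm to acquire information. Our model allows both arrangements.

[2] Several tools are borrowed. The bound $\overline\theta$ comes from a max-min problem like that of Chernoff (1959). Rewriting the payoff so that it can be maximized pointwise is in the spirit of Spence and Starrett (1975). We use increasing differences as in Topkis (1978), and the last step of Lemma 4 resembles the decreasing-charge argument of Weber (1992). Allocations that are best for every budget go back to Koopman (1957) and Stone (1975), and are used for Gaussian sources by Liang, Mu and Syrgkanis (2022).

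## 2. Model

There is a good state $\mathcal G$, with prior probability $\gamma_0\in(0,1)$, and bad states $\mathcal B_1,\dots,\mathcal B_n$, with probabilities $b_0q_i>0$, where $b_0=1-\gamma_0$. The agent does not discount and may quit for a payoff of zero. He can spend money on three activities.

- *The arm* costs $c$ per unit of time. In $\mathcal G$ it yields a success worth $\pi$ at rate $\lambda$, and otherwise it yields nothing. Write $\tau_D=c/\lambda$ and assume $v\equiv\pi-\tau_D>0$.
- *Positive information* reveals $\mathcal G$, when it is the true state, with hazard $1/\tau_P>0$ per dollar.
- *Tests*, finitely many, supply negative information. In $\mathcal B_i$, test $j$ proves that the state is bad with hazard $a_{ij}\ge0$ per dollar. It yields no news in $\mathcal G$. The matrix $(a_{ij})$ is any nonzero matrix, with rows $a_i$.

After good news the agent runs the arm until it succeeds, which is worth $v$. After bad news he quits. It remains to choose what to do while nothing happens. Without discounting, we may use total expenditure $t$ as the clock.

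A *plan* consists of a quitting time $T\in[0,\infty]$ and nondecreasing cumulative expenditures $d(t)$, $p(t)$ and $y(t)=(y_j(t))$ on the three activities. With $z=\sum_jy_j$, these satisfy $d+p+z=t$ and

$$\dot p\le\rho_P\dot d,\qquad \dot z\le\rho_N\dot d. \tag{1}$$

The capacities are $\rho_P\in[0,\infty]$ and $\rho_N\in(0,\infty]$. An infinite capacity means that the constraint is absent, so the activity can be run with the arm suspended. We assume $\rho_P<\infty$ whenever $\rho_N<\infty$. A plan is *finite* if $T<\infty$ and *perpetual* otherwise.

Call $x=d/\tau_D+p/\tau_P$ the *positive hazard*. The joint probabilities of each state and of nothing having happened are

$$g=\gamma_0e^{-x},\qquad b_i=b_0q_ie^{-a_i\cdot y}.$$

Let $b=\sum_ib_i$, also written $b(y)$, and call $u=\log(b_0/b)$ the *negative hazard*. The posterior odds of $\mathcal G$ are $r=g/b=r_0e^{u-x}$, where $r_0=\gamma_0/b_0$. The payoff is

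$$J=\int_0^T\Big[g\Big(\frac{\pi\dot d}{\tau_D}+\frac{v\dot p}{\tau_P}\Big)-g-b\Big]dt. \tag{2}$$

The model of DLS has $n=1$, one test with $a_{11}=\alpha/k$, and $\tau_P=k/\alpha$. The capacities are $k/c$ for information acquired while experimenting and $\infty$ for pure information acquisition.

**Lemma 1.** *An optimal plan exists.*

The proof is in the appendix. An optimal plan has $J\ge0$, so $\int_0^T(g+b)\,dt\le\pi$. If it is perpetual, $g$ and $b$ tend to zero.

## 3. Analysis

We begin with the problem without tests, whose solution is due to DLS. Let $\delta$ be the share of $\dot x$ that comes from positive information. By (1), $\delta\le\beta\equiv\rho_P\tau_D/(\rho_P\tau_D+\tau_P)$, with $\beta=1$ if $\rho_P=\infty$. The integrand of (2) equals

$$\dot x\,b\,[vr-(1-\delta)\tau_D-\delta\tau_P(1+r)]-(g+b)\dot z. \tag{3}$$

The least cost of positive hazard is therefore

$$\varphi(r)=\min\{\tau_D,\ (1-\beta)\tau_D+\beta\tau_P(1+r)\}.$$

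It is attained by the *efficient mix*, which sets $\delta=0$ for $r\ge r_P\equiv\tau_D/\tau_P-1$ and $\delta=\beta$ for $r<r_P$. The convex function $vr-\varphi(r)$ has a unique positive zero $r_Q$. The *benchmark policy* uses the efficient mix while $r>r_Q$ and then quits. Its payoff is

$$W(g,b)=b\int_0^{g/b}[vr-\varphi(r)]^+\frac{dr}{r}.$$

Let $\tau_M=(1-\beta)\tau_D+\beta\tau_P$. Set $\tau(r)=\tau_D$ for $r\ge r_P$ and $\tau(r)=\tau_M$ for $r<r_P$, so that $\tau(r)\le\tau_D$. The function $W$ is continuously differentiable, with

$$gW_g=b[vr-\varphi(r)]^+,\qquad -W_b=L(r)\equiv\int_{r_Q}^{\max\{r,r_Q\}}\tau(r')\frac{dr'}{r'}.$$

Here $L(r)$ is what the benchmark policy spends before quitting, and hence what bad news saves. Define

$$\theta^*(m)=\max_{0\le r\le m}\frac{L(r)}{1+r},\qquad \theta^*=\max_{r\ge0}\frac{L(r)}{1+r}.$$

Then $\theta^*(m)=\theta^*$ for large $m$. When $\rho_P=0$, the ratio $L/(1+r)$ is the benefit of negative information in DLS divided by $\alpha$, and $\theta^*$ is their $k_N/\alpha$.

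Call a plan *efficient* if it buys positive hazard only at odds $r\ge r_Q$ and at cost $\varphi(r)$, and quits only at odds $r\le r_Q$.

**Lemma 2.** *Let $\Gamma=\int_0^T[-\dot bL(r)-(g+b)\dot z]\,dt$. Every plan with $J>-\infty$ satisfies $J\le W(\gamma_0,b_0)+\Gamma$, with equality if and only if it is efficient. An efficient plan with finite $\Gamma$ has $J>-\infty$.*

*Proof.* Along any plan, $\dot W=-\dot x\,b[vr-\varphi(r)]^+-\dot bL(r)$. The sum of $\dot W$ and (3) is at most the integrand of $\Gamma$. Equality holds exactly when $\dot x=0$, or when $r\ge r_Q$ and the cost is $\varphi(r)$. Now integrate.

If $T<\infty$, the terminal value of $W$ is nonnegative and vanishes exactly when $r(T)\le r_Q$. If $T=\infty$ and $J>-\infty$, then $g+b$ is integrable, so $W\le vg\to0$. In this case $\Gamma$ converges absolutely, because $L\le\theta^*(1+r)$ and $-\dot b/b$ is bounded. The last claim follows from the same integration, since $W$ is bounded. ∎

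### 3.1. The cost of negative information

Define

$$\underline\theta=\Big(\max_j\sum_iq_ia_{ij}\Big)^{-1},\qquad \overline\theta=\min\Big\{\sum_jy_j:\ y\ge0,\ a_i\cdot y\ge1\text{ for all }i\Big\},$$

with $\overline\theta=\infty$ if some flaw cannot be detected. Then $\underline\theta\le\overline\theta$. The number $1/\overline\theta$ is the value of the zero-sum game in which the agent picks a test and nature picks a flaw. When $\overline\theta<\infty$, let $y^*$ attain the minimum.

Given a plan, let $Z$ and $U$ be the final values of $z$ and $u$. Its *test path* $Y(z)$ is the allocation across tests once $z$ dollars have been spent on them. Put $B(z)=b(Y(z))$ and $H(z)=\log(b_0/B(z))$.

**Lemma 3.** *In every optimal plan, $H$ is concave and strictly increasing on $[0,Z)$. The right derivative $\theta(u)$ of its inverse $z(u)$ is nondecreasing and lies in $[\underline\theta,\overline\theta]$. If the plan is perpetual, then $Z=U=\infty$, $\overline\theta<\infty$ and $\theta(u)\to\overline\theta$.*

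*Proof.* Hold $d$, $p$ and $z$ fixed as functions of $t$. Every test path is then feasible, and it enters (2) only through $-\int b\,dt$. Hence no other test path can make $B$ weakly lower everywhere and strictly lower somewhere on $(0,Z)$.

If $\log B$ is not convex, it lies strictly above its chord on the interior of some interval $[z_1,z_2]$. Replace $Y$ there by the segment from $Y(z_1)$ to $Y(z_2)$. Since $\log b(y)$ is convex in $y$, the new $\log B$ lies weakly below the chord, a contradiction. So $H$ is concave.

If its right slope were zero at some $z_1<Z$, later tests would not change $b$. By (3), dropping them would raise the payoff. So the slope is positive.

Jensen's inequality gives $H(z)\le\sum_iq_i\,a_i\cdot Y(z)\le z/\underline\theta$, so the slope is at most $1/\underline\theta$. If the right slope at $z_1<Z$ were below $1/\overline\theta$, it would stay below afterwards. Continuing instead along $Y(z_1)+(z-z_1)y^*/\overline\theta$ lowers every $\log b_i$ at rate at least $1/\overline\theta$, again a contradiction.

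Finally, $\min_ia_i\cdot Y(z)\le z/\overline\theta$, so

$$H(z)\le z/\overline\theta-\log\min_iq_i. \tag{4}$$

A perpetual optimal plan has $b\to0$, so $U=\infty$. By (4), $Z=\infty$ and $\overline\theta<\infty$, and the slope of $H$ falls to $1/\overline\theta$. ∎

We call $\theta(\cdot)$ the *cost schedule*. Let $x(u)$ and $r(u)=r_0e^{u-x(u)}$ be the positive hazard and the odds when negative hazard first reaches $u$. A change of variables gives

$$\Gamma=b_0\int_0^Ue^{-u}f(r(u),\theta(u))\,du,\qquad f(r,\theta)\equiv L(r)-\theta(1+r). \tag{5}$$

The agent can switch to the benchmark policy at any time. Applying Lemma 2 to the continuation of an optimal plan therefore gives

$$\int_u^Ue^{-u'}f(r(u'),\theta(u'))\,du'\ge0\quad\text{for all }u<U. \tag{6}$$

We will also need to build plans. Fix a test path and a nonnegative nondecreasing function $x(u)$. Move along the graph of $x(u)$, buying positive hazard in the efficient mix and filling each jump without tests. If the path ends, finish with the benchmark policy. This plan is feasible if $\rho_N=\infty$. It is feasible for $\rho_P=0$ and $\rho_N<\infty$ if $x(u)-z(u)/(\rho_N\tau_D)$ is nonnegative and nondecreasing. It is efficient if $r(u)\ge r_Q$ wherever $x(u)>0$.

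### 3.2. Useful and perpetual testing

**Proposition 1.**

*(i) If $\underline\theta\ge\theta^*$, the benchmark policy is optimal for every $\gamma_0$. If $\underline\theta<\theta^*(r_0)$, every optimal plan uses tests.*

*(ii) If $\overline\theta>\theta^*$ or $\overline\theta>\rho_N\tau_D$, every optimal plan is finite.*

*(iii) Suppose $\rho_N=\infty$ or $\rho_P=0$. If $\overline\theta<\theta^*(r_0)$ and $\overline\theta\le\rho_N\tau_D$, every optimal plan is perpetual.*

*(iv) A finite optimal plan that uses tests ends with a spell of the benchmark policy of positive length, and quits at $r_Q$.*

*Proof.* (i) If $\underline\theta\ge\theta^*$, Lemma 3 gives $f\le0$ in (5), so an optimal plan earns at most $W$. If $\underline\theta<\theta^*(r_0)$, choose $r_1\in(r_Q,r_0]$ with $r_1\ne r_P$ and $f(r_1,\underline\theta)>0$. Follow the benchmark policy, but on reaching $r_1$ add the test that defines $\underline\theta$, at a low rate and for a short time. This plan is feasible and efficient, and $\Gamma>0$ by continuity. It therefore beats every plan without tests.

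(ii) Suppose an optimal plan is perpetual. If $\overline\theta>\theta^*$, then $\theta(u)>\theta^*$ for large $u$. If $\overline\theta>\rho_N\tau_D$, then $x\ge z/(\rho_N\tau_D)$ and (4) imply $r\to0$. In either case $f<0$ for large $u$, contradicting (6).

(iii) Let $m$ maximize $f(\cdot,\overline\theta)$ on $[0,r_0]$. Then $f(m,\overline\theta)>0$, so $m>r_Q$. For $r\le m$ and $\theta\le\overline\theta$,

$$f(m,\theta)-f(r,\theta)\ge f(m,\overline\theta)-f(r,\overline\theta)\ge0.$$

Suppose an optimal plan is finite. Replace $r(u)$ by $\max\{r(u),m\}$ on $[0,U)$, which weakly raises (5). Beyond $U$, test forever in the proportions $y^*$ and hold the odds at $m$. Each added unit costs at most $\overline\theta$, so (5) rises strictly.

The new positive hazard is $\min\{x(u),\,u+\log(r_0/m)\}$ before $U$, and $u+\log(r_0/m)$ afterwards. It meets the feasibility conditions of Section 3.1. When $\rho_N<\infty$, this uses that $u-z(u)/(\rho_N\tau_D)$ is nondecreasing, because $\theta\le\rho_N\tau_D$. The new plan is efficient, so by Lemma 2 it is strictly better, a contradiction.

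(iv) We have $r(T)\le r_Q$, since otherwise continuing is profitable. So $L(r)<\underline\theta$ near $T$, and any test run then has $f<0$. By (6), none is run. After the last test the plan must earn $W$, so it is efficient by Lemma 2. ∎

In the two-state model of DLS without positive information, $\underline\theta=\overline\theta=k/\alpha$. The comparison with $\theta^*$ is their cutoff $k_N$, and $\overline\theta\le\rho_N\tau_D$ is their condition $\alpha\ge\lambda$ for fast information. With more states the single cost splits in two. Whether testing is worth starting is a question about the prior over flaws. Whether it can go on forever is a worst-case question, and $\overline\theta$ does not depend on that prior.

### 3.3. Testing with the arm suspended

Let $\rho_N=\infty$, with $\rho_P$ arbitrary. By (5), the agent would like to buy each unit of negative hazard at the odds that maximize $f$. He can lower the odds freely, but he can raise them only by testing. Define

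$$F(m,\theta)=\max\Big\{0,\ \max_{0\le r\le m}f(r,\theta)\Big\},$$

and let $R(m,\theta)$ be the largest maximizer of $f(\cdot,\theta)$ on $[0,m]$. Note that $F(m,\theta)>0$ if and only if $\theta<\theta^*(m)$.

If $r$ and $r'$ are maximizers for $\theta<\theta'$, adding the two optimality inequalities gives $(\theta'-\theta)(r-r')\ge0$. So maximizers fall as $\theta$ rises.

Given the cost schedule of an optimal plan, define for finite $s\in[0,U]$

$$\Pi(s)=\int_0^se^{-u}f(r_0e^u,\theta(u))\,du+\int_s^Ue^{-u}F(r_0e^s,\theta(u))\,du.$$

The next lemma, proved in the appendix, says that any increase in the odds is best made at the outset.

**Lemma 4.** *The function $\Pi$ has a maximizer $s$ with $r_0e^s\le\max\{r_0,\tau_D/\underline\theta\}$, and the optimal plan satisfies $\Gamma\le b_0\Pi(s)$.*

**Proposition 2.** *Suppose $\rho_N=\infty$. There is an optimal plan, with peak odds $m=r_0e^s$ for $s$ as in Lemma 4, of the following form.*

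*(i) The agent first runs only tests, until the odds reach $m$.*

*(ii) From then on the odds never rise. A unit of negative hazard with cost $\theta$ is bought at odds $R(m,\theta)$, and positive hazard is bought in the efficient mix.*

*(iii) Every unit bought in (ii) has $\theta<\theta^*(m)$. If testing ends, then at the posterior of that moment every test costs at least $\theta^*(m)$ per unit of hazard, and the agent follows the benchmark policy.*

*The value of the problem is $W(\gamma_0,b_0)+b_0\Pi(s)$.*

*Proof.* Take the test path of any optimal plan, and take $s$ from Lemma 4. The units $u\in(s,U)$ with $\theta(u)<\theta^*(m)$ form an interval $(s,U')$, possibly empty with $U'=s$. Set $r(u)=r_0e^u$ for $u\le s$ and $r(u)=R(m,\theta(u))$ on $(s,U')$, and stop testing at $U'$.

On $(s,U')$ the odds are nonincreasing and at most $m$. They exceed $r_Q$ because $f>0$. Thus $x(u)=u-\log(r(u)/r_0)$ is nonnegative and nondecreasing, and it defines an efficient plan with $\Gamma=b_0\Pi(s)$. By Lemmas 2 and 4 this plan is optimal.

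It remains to prove the second sentence of (iii), which is trivial if $\theta^*(m)=0$. Otherwise, let $r_N$ maximize $L(r)/(1+r)$ on $[0,m]$. Then $r_N$ also maximizes $f(\cdot,\theta^*(m))$ there, so $R(m,\theta)\ge r_N$ for all $\theta<\theta^*(m)$. Testing therefore ends at odds $r_e\in[r_N,m]$, and $\theta^*(r_e)=\theta^*(m)$. The benchmark policy is optimal from that point. Proposition 1(i), applied to the posterior, shows that no test costs less than $\theta^*(m)$. ∎

The belief in this plan is single-peaked. Once positive information is started, it is used at its maximal share until the end. If $\rho_P=\infty$, the agent does not return to the arm unless good news arrives. The last-resort role that DLS found for positive information thus survives any menu of tests.

For optimistic priors the plan is more explicit. If the benchmark policy never uses positive information ($\beta=0$ or $r_P\le r_Q$), put $\theta^\sharp=\infty$. Otherwise define $\theta^\sharp$ by

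$$\log(\theta^\sharp r_P)=\frac{\tau_D\log\tau_D-\tau_M\log\tau_M}{\tau_D-\tau_M}-1.$$

**Corollary 1.** *Suppose $\underline\theta<\theta^*$ and $r_0\ge\tau_D/\underline\theta$. In the plan of Proposition 2, $m=r_0$ and $\theta^*(m)=\theta^*$. A unit with cost $\theta<\theta^*$ is bought at odds*

$$R(\theta)=\begin{cases}\tau_D/\theta&\text{if }\theta\le\theta^\sharp,\\ \tau_M/\theta&\text{if }\theta>\theta^\sharp.\end{cases}$$

*If $\overline\theta<\theta^*$, the odds converge to $R(\overline\theta)$. The same plan is optimal for finite $\rho_N$ whenever $(1-\beta)\rho_N\tau_D\ge\min\{\overline\theta,\theta^*\}$.*

*Proof.* Lemma 4 gives $m=r_0$. Since $f(\cdot,\theta)$ decreases beyond $\tau_D/\theta$, the constraint $r\le m$ is slack for every $\theta\ge\underline\theta$, including $\theta^*$. Hence $\theta^*(m)=\theta^*$.

If $\theta^\sharp=\infty$, the first-order condition gives $R=\tau_D/\theta$. Otherwise $L$ is the maximum of zero and the two functions $L(r_P)+\tau\log(r/r_P)$, for $\tau\in\{\tau_D,\tau_M\}$. On the branch $\tau$, the maximum of $f$ is attained at $\tau/\theta$ and equals

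$$L(r_P)-\theta+\tau\big[\log\big(\tau/(\theta r_P)\big)-1\big].$$

The branch $\tau_D$ is weakly better exactly when $\theta\le\theta^\sharp$. Convergence follows from Proposition 1(iii), Lemma 3 and the left continuity of $R$.

Finally, the odds never rise, so $\dot u\le\dot x$. Also $\dot d\ge(1-\beta)\tau_D\dot x$. Therefore $\dot z=\theta\dot u\le\min\{\overline\theta,\theta^*\}\dot x\le\rho_N\dot d$. The plan is feasible under the finite capacity, and hence optimal. ∎

The stationary belief of DLS, with odds $\tau_D/\theta$, becomes a target that falls as testing grows more expensive. If the cost passes $\theta^\sharp$ while still below $\theta^*$, the agent pauses the tests and lets his belief drop. He then resumes them alongside positive information.

### 3.4. Testing while experimenting

Now let $\rho_P=0$ and $\rho_N<\infty$, the setting of Propositions 2 and 5 in DLS. Tests can absorb at most $K=c\rho_N$ dollars per unit of time. Define *idle time* as $\iota=d/c-z/K$, which is the time spent on the arm with testing capacity unused. Let $I$ be its final value. Constraint (1) says that $\iota$ is nondecreasing. Given the test path, a plan is a monotone curve $z(\iota)$ whose jumps are spells of testing at full capacity.

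**Proposition 3.** *Suppose $\rho_P=0$ and $\rho_N<\infty$. In every optimal plan, for almost every $\iota<I$, the amount $z(\iota)$ maximizes*

$$\Psi(\iota,z)=K\gamma_0e^{-\lambda\iota-\lambda z/K}-cB(z)$$

*over $[0,Z]$, or over $[0,\infty)$ if $Z=\infty$. If the plan is finite and uses tests, $I$ solves $\gamma_0e^{-\lambda I-\lambda Z/K}=r_QB(Z)$.*

*Proof.* Here $g=\gamma_0e^{-\lambda\iota-\lambda z/K}$, so $g\dot z=-(K/\lambda)\dot g-Kg\dot\iota$. Substitute this and $\dot d=c\dot\iota+c\dot z/K$ into (3). The payoff accumulated up to a point $(\iota_1,z_1)$ of the curve is

$$\Big(v-\frac K\lambda\Big)\big(\gamma_0-g(\iota_1,z_1)\big)-\Big(1+\frac cK\Big)\int_0^{z_1}B\,dz+\int_0^{\iota_1}\Psi(\iota,z(\iota))\,d\iota.$$

Only the last term depends on the route to $(\iota_1,z_1)$, and the continuation payoff does not depend on it.

The first term of $\Psi$ has a strictly positive cross derivative, and the second does not involve $\iota$. So every selection of maximizers of $\Psi(\iota,\cdot)$ on $[0,z_1]$ is nondecreasing and defines a feasible route. An optimal route must then attain the maximum for almost every $\iota<\iota_1$. Let $(\iota_1,z_1)$ tend to the end of the curve. The equation for $I$ is Proposition 1(iv). ∎

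The test path and the single number $Z$ thus determine a finite optimal plan. Where $B$ is differentiable, an interior maximizer satisfies $r=\tau_D/\theta$, the same target as in Corollary 1.

## 4. Extensions

We now turn from when to test to which tests to run.

### 4.1. Overlapping tests

**Proposition 4.**

*(i) In every optimal plan, at almost every $t$, money goes only to tests $j$ that maximize*

$$M_j(t)=\int_t^T\sum_ia_{ij}b_i(t')\,dt'.$$

*(ii) Suppose $\rho_N=\infty$ or $\rho_P=0$. Some optimal plan has $\dot p=0$ before a time $T_1\le T$ and $\delta=\beta$ after it. For fixed $(T_1,T)$, optimizing over such plans is a concave maximization under linear constraints.*

*Proof.* (i) Suppose $\dot y_j>0$ and $M_{j'}>M_j$ on a bounded set $A$ of times of positive measure. On $A$, move a fraction $\varepsilon$ of $\dot y_j$ to test $j'$. The change in $y$ is bounded and $b$ is integrable. By dominated convergence and Fubini's theorem, the payoff has derivative $\int_A\dot y_j(M_{j'}-M_j)\,dt>0$ at $\varepsilon=0$, a contradiction.

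(ii) The first claim is trivial if $\rho_P=0$, and otherwise follows from Proposition 2. The restrictions on $(\dot d,\dot p,\dot y)$ are linear, and (2) becomes

$$\gamma_0\beta\tau_D\big(1-e^{-x(T_1)}\big)+\gamma_0(\pi-\beta\tau_D)\big(1-e^{-x(T)}\big)-\int_0^T(g+b)\,dt.$$

Each term is concave in $(d,p,y)$. ∎

The index $M_j$ is the future expenditure that a dollar on test $j$ is expected to save. It can rank tests differently from the current detection rate $\sum_ia_{ij}b_i$.

For example, take two flaws with $q_1>1/3$. Let test 1 have rates $(4,0)$ and test 2 have rates $(2,1)$, so that $\overline\theta=1$. If $\rho_N=\infty$ and $\theta^*(r_0)>1$, every optimal plan is perpetual. Both tests lower $b_1/b_2$, so the myopic rule runs test 1 until $b_2=2b_1$ and test 2 afterwards. But then $M_1-M_2=\int_t^\infty(2b_1-b_2)\,dt'$ is negative at the switch, and so also just before it. No optimal plan is myopic.

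### 4.2. Nested tests

Call the tests *nested* if each has a constant positive rate on a nonempty set of flaws and rate zero elsewhere, and any two of these sets are disjoint or ordered by inclusion. Let $B^\circ(z)$ be the minimum of $b(y)$ over allocations with total $z$.

**Proposition 5.** *Suppose the tests are nested.*

*(i) One test path attains $B^\circ(z)$ for every $z$, and every optimal plan has $B=B^\circ$ on $[0,Z)$.*

*(ii) If $\rho_P=0$ and $\rho_N<\infty$, every optimal plan has at most four phases. In order, tests are run: either not at all or at full capacity; so as to keep $r=\tau_D/\theta$; at full capacity; and not at all. Any phase may be empty, and in a perpetual plan the last nonempty phase lasts forever.*

The proof, in the appendix, constructs the path. The bound of four phases does not depend on the number of states or tests.

To compare narrow and broad search, let each flaw $i$ have its own test, costing $\kappa_i$ per unit of hazard. Let one broad test cover all flaws at cost $\kappa_0$. Then

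$$\underline\theta=\min\Big\{\kappa_0,\ \min_{i\ge1}\kappa_i/q_i\Big\},\qquad \overline\theta=\min\Big\{\kappa_0,\ \sum_{i\ge1}\kappa_i\Big\}.$$

Along the constructed path, narrow tests keep $b_i=b_0\min\{q_i,\kappa_i\omega\}$ as $\omega$ falls from $\max_iq_i/\kappa_i$. Their cost is

$$\theta=\sum_{i\ge1}\min\{q_i/\omega,\ \kappa_i\}.$$

If this cost reaches $\kappa_0$ before testing ends, the broad test takes over for good. Depth therefore comes before breadth. Under the assumptions of Corollary 1, the broad test is used if $\kappa_0$ is below both $\theta^*$ and $\sum_{i\ge1}\kappa_i$, and is not used if it exceeds either.

## 5. Discussion

Two gaps remain within the model. For general overlapping tests we have characterized the cost schedule, but we have no closed form for it. Also, when both kinds of information are available and both must accompany the arm, we derive the timing only in the case covered by Corollary 1. Lemma 3, parts (i), (ii) and (iv) of Proposition 1, and Proposition 4(i) still hold in that setting.

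The proofs also depend on the assumptions of the model. With several good states, the benchmark would no longer be a function of the odds alone. With discounting, the weight on each unit in (5) would depend on the route taken to it. With inconclusive news, a plan would no longer be a single path. We leave these cases open.

## Appendix

*Proof of Lemma 1.* Take a maximizing sequence of plans with $J_k\ge0$, and extend each beyond its quitting time by $\dot d=1$. The expenditure paths are 1-Lipschitz, with derivatives in a compact convex set. Along a subsequence, $T_k\to T\in[0,\infty]$, the paths converge locally uniformly to a feasible path, and their derivatives converge weak*. Payoffs accumulated over bounded intervals therefore converge. This settles the case $T<\infty$.

Let $T=\infty$. Since $\int_0^{T_k}g_k\,dt\le\pi$, we have $g_k(t)\le\pi/t$ for $t\le T_k$. Plan $k$ thus earns at most $\pi^2/t$ after time $t$. So by time $t$ the limit plan has accumulated at least $\sup J-\pi^2/t$. Let $t\to\infty$. ∎

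*Proof of Lemma 4.* For $u<U$, put

$$E(s,u)=F(r_0e^s,\theta(u)),\qquad \Lambda(s,u)=E(s,u)-f(r_0e^s,\theta(u))\ge0.$$

For $u\ge U$, put $E=0$. The function $E$ is bounded. It is nondecreasing and $\tau_D$-Lipschitz in $s$.

*Step 1: monotonicity.* For $r\ge m$,

$$f(r,\theta)-F(m,\theta)=\min\Big\{f(r,\theta),\ \min_{r'\le m}[f(r,\theta)-f(r',\theta)]\Big\}$$

is nonincreasing in $\theta$. Taking $r=m$ shows that $\Lambda$ is nondecreasing in $u$. For $m'>m$,

$$F(m',\theta)-F(m,\theta)=\max\Big\{0,\ \max_{m\le r\le m'}[f(r,\theta)-F(m,\theta)]\Big\}$$

is also nonincreasing in $\theta$. Hence

$$E_s(s,u)\equiv\limsup_{k\to\infty}k\,[E(s+1/k,u)-E(s,u)]\in[0,\tau_D]$$

is nonincreasing in $u$. For each $u$, it is the derivative of $E$ at almost every $s$. It follows that

$$\Delta(s,u)\equiv\int_0^\infty e^{-t}E_s(s,u+t)\,dt-\Lambda(s,u)$$

is at most $\tau_D$ and is nonincreasing in $u\in[0,U)$.

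*Step 2: an identity.* Let $\sigma$ be nondecreasing and 1-Lipschitz on $[0,U)$, with $\sigma(0)=0$ and supremum $S$. For $s<S$, let $u_s$ be the first point at which $\sigma=s$. Write $E(\sigma(u),u)=E(0,u)+\int_0^{\sigma(u)}E_s(s,u)\,ds$. Fubini's theorem and the substitution $s=\sigma(u)$ give

$$\int_0^Ue^{-u}\big[E(\sigma(u),u)-\sigma'(u)\Lambda(\sigma(u),u)\big]du=\Pi(0)+\int_0^Se^{-u_s}\Delta(s,u_s)\,ds. \tag{7}$$

Taking $\sigma(u)=\min\{u,s\}$ yields

$$\Pi(s)=\Pi(0)+\int_0^se^{-s'}\Delta(s',s')\,ds'. \tag{8}$$

The function $\Pi$ is finite and continuous. When $U<\infty$, this uses $\int_0^U\theta\,du=Z<\infty$, which holds because the plan is then finite. If $r_0e^s\ge\tau_D/\underline\theta$, then $E_s=0$ and $\Delta\le0$. So $\Pi$ has a maximizer in the stated range.

*Step 3: the bound.* Let $\sigma(u)=\sup_{u'\le u}(u'-x(u'))$, so that $r_0e^{\sigma(u)}$ is the running maximum of the odds. Since $x$ is nondecreasing with $x(0)=0$, the function $\sigma$ satisfies the conditions of Step 2. It is constant just to the right of any $u$ with $r(u)<r_0e^{\sigma(u)}$.

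Thus, for almost every $u$, one of two cases holds. Either $\sigma'(u)=0$ and $f(r(u),\theta(u))\le E(\sigma(u),u)$, or $r(u)=r_0e^{\sigma(u)}$ and $f=E-\Lambda$. In both cases $f\le E-\sigma'\Lambda$. By (5), (7), Step 1 and $u_s\ge s$,

$$\frac{\Gamma}{b_0}\le\Pi(0)+\int_0^Se^{-(u_s-s)}\,e^{-s}\Delta(s,s)\,ds.$$

Because $\sigma$ is 1-Lipschitz, the weight $e^{-(u_s-s)}$ is nonincreasing and lies in $[0,1]$. It is therefore an average of indicator functions of initial intervals. By (8), the right-hand side is an average of values of $\Pi$, possibly including its limit at infinity. It is at most $\max\Pi$. ∎

*Proof of Proposition 5.* (i) Any nested family is built from single untested flaws by two operations: joining disjoint groups, and adding a test that covers a whole group. For a group, let $C(z)$ be its least undetected probability given $z$ dollars for its tests. The function $\log C$ is convex, as a partial minimum of a convex function.

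We show by induction that a nondecreasing allocation attains $C$. We also show that, if the group has a test, $w=-C'$ is positive, continuous and log-convex. Such a $w$ is integrable, so it decreases strictly to zero.

*Joining groups.* Groups without tests contribute constants. For each other group $l$, let $z_l(\eta)$ solve $w_l(z)=e^{-\eta}$, with $z_l(\eta)=0$ if $w_l(0)\le e^{-\eta}$. These allocations equalize marginal returns, so they solve the convex allocation problem with budget $\sum_lz_l(\eta)$. Each $z_l$ is continuous, nondecreasing and convex. The inverse of their sum is $-\log w$ for the joined group, and it is continuous and concave.

*Adding a test with rate $a$.* The new minimum is $\min_{0\le z'\le z}C(z')e^{-a(z-z')}$. By convexity of $\log C$, it is attained at $z'=\min\{z,z^*\}$, where $z^*$ is the first point at which $h=w/C\le a$, possibly infinite. This allocation is nondecreasing.

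Beyond $z^*$, the new $-\log w$ has slope $a$. If $0<z^*<\infty$, it is continuous at $z^*$. Before $z^*$ it equals $-\log h-\log C$, whose slope is at least $h\ge a$ because $h$ is nonincreasing. So it is concave, which completes the induction.

The first paragraph of the proof of Lemma 3 now gives $B=B^\circ$ in every optimal plan.

(ii) With $w=-(B^\circ)'$, the derivative $\Psi_z$ has the sign of

$$\log w(z)+\lambda z/K+\lambda\iota-\log(\lambda\gamma_0/c),$$

which is convex in $z$. So $\Psi_z<0$ on an interval. Let $\zeta(\iota)$ be its left end, with $\zeta=\infty$ if the interval is empty. The function $\zeta$ is nondecreasing, and it is continuous where finite.

For all but at most one $\iota$, every maximizer in Proposition 3 is $\min\{\zeta(\iota),Z\}$ or $Z$. Since $z(\iota)$ is nondecreasing, it equals $\zeta(\iota)$ up to some $\iota_1$ and equals $Z$ afterwards.

The first phase is the initial jump to $\zeta(0)$, or the initial stretch on which $\zeta=0$. Where $\zeta>0$ we have $\Psi_z=0$, that is, $r=\tau_D/\theta$, and this is the second phase. The jump to $Z$ at $\iota_1$ is the third phase, and the remainder is the fourth. ∎

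## References

Che, Y.-K., and Mierendorff, K. "Optimal dynamic allocation of attention," *American Economic Review* 109 (2019): 2993–3029.

Chernoff, H. "Sequential design of experiments," *Annals of Mathematical Statistics* 30 (1959): 755–770.

Damiano, E., Li, H., and Suen, W. "Learning while experimenting," working paper, February 2017.

Damiano, E., Li, H., and Suen, W. "Learning while experimenting," *Economic Journal* 130 (2020): 65–92.

Keller, G., Rady, S., and Cripps, M. "Strategic experimentation with exponential bandits," *Econometrica* 73 (2005): 39–68.

Koopman, B. O. "The theory of search III: The optimum distribution of searching effort," *Operations Research* 5 (1957): 613–626.

Liang, A., Mu, X., and Syrgkanis, V. "Dynamically aggregating diverse information," *Econometrica* 90 (2022): 47–80.

Lizzeri, A., Shmaya, E., and Yariv, L. "Disentangling exploration from exploitation," arXiv:2404.19116, 2024.

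Mayskaya, T. "Dynamic choice of information sources," Higher School of Economics working paper WP9/2019/05, 2019.

Nikandrova, A., and Pancs, R. "Dynamic project selection," *Theoretical Economics* 13 (2018): 115–143.

Ross, S. M. "A problem in optimal search and stop," *Operations Research* 17 (1969): 984–992.

Spence, M., and Starrett, D. "Most rapid approach paths in accumulation problems," *International Economic Review* 16 (1975): 388–403.

Stone, L. D. *Theory of Optimal Search*, Academic Press, 1975.

Topkis, D. M. "Minimizing a submodular function on a lattice," *Operations Research* 26 (1978): 305–321.

Weber, R. "On the Gittins index for multiarmed bandits," *Annals of Applied Probability* 2 (1992): 1024–1033.

Wu, N. "Solving problems of unknown difficulty," arXiv:2604.00156, 2026.
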